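# Convergent Reinforcement Learning with Expansive Value Function Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for Q-learning with value function interpolation require the interpolation operator to be a non-expansion, or to expand by less than the inverse of the discount factor. We show that this requirement can be dropped in Markov decision processes with transition densities. If the representation is refined indefinitely, interpolative Q-learning converges almost surely, in $L^1$, to the optimal action-value function. This holds for every discount factor and for local interpolation operators with any fixed Lipschitz constant. Rewards and densities need only be measurable, and after a one-step correction of the learning rates the exploration policy may depend on the whole history. For a fixed representation we replace the non-expansion condition by a weaker one, which is sharp.

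## 1. Introduction

Interpolating a value function from finitely many basis points is one of the oldest ways to solve control problems with continuous states (Bellman & Dreyfus, 1959). It can be unstable, because fitting errors are fed back into later backups (Boyan & Moore, 1995). The usual safeguard is to fit with a non-expansion in the supremum norm (Gordon, 1995). More generally, one asks that $\gamma\Lambda<1$, where $\gamma$ is the discount factor and $\Lambda$ is the Lipschitz constant of the fitting operator (Tsitsiklis & Van Roy, 1996).

In (Szepesvári, 2001) this principle was carried over to learning. The main theorem of that paper implies that interpolative Q-learning converges when the interpolation operator is a non-expansion, the exploration policy is fixed, and the representation changes a bounded number of times. The limit depends on the exploration policy. Decoupling learning from exploration, and proving consistency for indefinitely growing representations, were posed as open problems. A variant that converges in probability to the optimal values was given in (Szepesvári & Smart, 2004).

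Further guarantees cover kernel smoothing (Ormoneit & Sen, 2002; Wang, 2026a), nearest neighbors (Shah & Xie, 2018; Zhao & Lai, 2023), quantization (Kara et al., 2023) and infinite-dimensional architectures (Wang, 2026b). All of these methods fit by averaging, and their approximation guarantees assume some continuity of the model. Other architectures can be handled by freezing the regression target between fits (Munos & Szepesvári, 2008; Chen et al., 2023). The error is then bounded in terms of how well the architecture approximates backed-up functions.

The safeguard excludes many standard interpolation methods. A linear scheme that reproduces constants is a non-expansion only if its weights are non-negative. Piecewise quadratic interpolation on a uniform grid in $q$ dimensions has $\Lambda=(5/4)^q$, so $\gamma\Lambda<1$ requires $\gamma<0.8$ already on the line. We prove the following.

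- With transition densities, which are also assumed in (Szepesvári, 2001), and an indefinitely refined representation, interpolative Q-learning converges almost surely to the optimal values for **every** $\gamma<1$ and **every** finite $\Lambda$ (Theorem 4.6). No continuity and no frozen target are needed.
- The exploration policy may depend on the history and need not converge. If the densities are positive it may also become greedy. Under the recurrence conditions of Section 2.3, this answers both problems above.
- For a fixed representation and policy it suffices that $\gamma(1+(\Lambda-1)\omega)<1$, where $\omega\le1$ bounds the total variation distance between the smoothed transition laws of neighboring basis points. This condition is sharp (Theorem 4.10).

The key observation is that transition densities confine all backed-up functions to a compact set. A sufficiently fine interpolation operator is close to the identity on that set, whatever it does elsewhere. This use of compactness is classical for integral equations (Anselone, 1971). In learning there is a further difficulty: neighboring parameters can average past backups with different weights, and an expansive operator amplifies the resulting differences. A one-step importance ratio removes this effect, and we show that it cannot be omitted.

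Section 2 fixes notation and assumptions, and Section 3 describes the algorithm. Section 4 contains the general theorem, its applications and the counterexamples. Section 5 lists what remains open.

## 2. Definitions

### 2.1 MDPs

The state space $\mathcal X$ is a separable metric space and the action set $\mathcal A$ is finite. We give $\mathcal Z=\mathcal X\times\mathcal A$ a product metric $d\le1$. The transition law is $P(\cdot|z)$, rewards lie in $[-1,1]$ and have mean $r(z)$, and $0<\gamma<1$. All sets and functions are Borel, random functions are jointly measurable, and $\|\cdot\|$ is the supremum norm.

The optimal action-value function $Q^*$ is the fixed point of
$$(TQ)(z)=r(z)+\gamma\int\max_bQ(y,b)\,P(dy|z),$$
and $V^*=\max_aQ^*(\cdot,a)$. Put $B=1/(1-\gamma)$ and $\mathcal B=\{Q:\|Q\|\le B\}$. Then $T\mathcal B\subset\mathcal B$.

**(A1)** There is a probability measure $\mu$ such that $P(dy|z)=p(y|z)\mu(dy)$ for all $z$.

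The learner knows neither $p$ nor $\mu$. We write $\|\cdot\|_1$ for the $L^1(\mu)$ norm, summed over actions for functions on $\mathcal Z$. Uniform convergence to $Q^*$ is impossible at this generality, since the reward at a state that is never visited cannot be learned.

### 2.2 Interpolative Function Approximation

A *representation* consists of basis points $z_1,\dots,z_M\in\mathcal Z$, smoothing kernels $s_i:\mathcal Z\to[0,\infty)$, and an operator $\mathcal E$ that maps $\theta\in\mathbb R^M$ to a bounded function on $\mathcal Z$. It is interpolative if $(\mathcal E\theta)(z_i)=\theta_i$, although our proofs do not need this. We call it *$K$-regular* if, for all $\theta,\theta',z$ and all real $c$,
$$\sum_is_i(z)\le K,\qquad\|\mathcal E\theta-\mathcal E\theta'\|\le K\|\theta-\theta'\|,\qquad|(\mathcal E\theta)(z)-c|\le K\sum_is_i(z)|\theta_i-c|.\tag{1}$$
Its *radius* is the function $\rho(z)=\sum_is_i(z)d(z_i,z)$.

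The operator may be nonlinear, and $K$ is unrelated to $\gamma$. Any linear scheme $\mathcal E\theta=\sum_i\theta_i\phi_i$ with $\sum_i\phi_i=1$ and $\sum_i|\phi_i|\le\Lambda$ is $\Lambda$-regular with $s_i=|\phi_i|$. Piecewise polynomial interpolation of any fixed degree on uniform grids is an example, and its radius tends to zero with the mesh.

### 2.3 Exploration

The learner observes one trajectory $X_0,A_0,R_0,X_1,\dots$. Let $Z_t=(X_t,A_t)$. Let $\mathcal F_t^-$ be the history up to and including $X_t$, and $\mathcal F_t$ the history up to and including $A_t$. Given $\mathcal F_t$, the reward $R_t$ has mean $r(Z_t)$ and $X_{t+1}$ has law $P(\cdot|Z_t)$.

Fix a stationary *reference policy* $\pi(a|x)>0$, with state transition kernel $P_\pi$. The actual action probabilities $\pi_t(a)=\Pr(A_t=a\mid\mathcal F_t^-)$ are known to the learner. Throughout, we assume
$$\pi_t(a)\ge\epsilon_t\,\pi(a|X_t),\qquad n\epsilon_n/\log n\to\infty,$$
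for a deterministic non-increasing sequence $\epsilon_t\in(0,1]$. Stationarity is replaced by two recurrence conditions, in which $\chi$ denotes an indicator.

**(A2)** If $S_j\downarrow\emptyset$ in $\mathcal Z$, then $\lim_j\limsup_n\frac1n\sum_{t<n}\chi(Z_t\in S_j)=0$ w.p.1.

**(A3)** W.p.1, every $S\subset\mathcal X$ with $\mu(S)>0$ satisfies $\liminf_n\frac1n\sum_{n/2\le t<n}P(S|Z_{t-1})>0$.

Assumption (A2) is Condition 1 of (Hanneke, 2021). It says that the trajectory does not escape into vanishing sets. Assumption (A3) says that no set of positive measure is neglected. Proposition 4.3 gives simple sufficient conditions for both.

We use the strong law for bounded martingale differences and the following inequality (Freedman, 1975). If a martingale starts at zero, its increments are bounded by $b$, and their conditional variances sum to at most $v$, then its final absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.

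## 3. The Algorithm

Given the current estimate $Q_t$, define
$$Y_t=R_t+\gamma\max_bQ_t(X_{t+1},b),\qquad C_t=\frac{\pi(A_t|X_t)}{\pi_t(A_t)},\qquad w_{t,i}=C_ts_i(Z_t).$$
A representation starts with weights $N_i=1$ and parameters in $[-B,B]$. It is trained by
$$N_{t+1,i}=N_{t,i}+w_{t,i},\qquad\theta_{t+1,i}=\theta_{t,i}+\frac{w_{t,i}}{N_{t+1,i}}(Y_t-\theta_{t,i}).\tag{2}$$

If the learner follows $\pi$, then $C_t=1$ and (2) is the update of (Szepesvári, 2001), with the learning rate normalized by accumulated weight in place of a visit count. That paper considered correcting for policy changes by the product of all past ratios, and noted that the product cannot be kept bounded. We use only its last factor. The same weighting is used for regression from adaptively collected data in (Bibaut et al., 2021).

To let the representation grow, fix integers $t_0\ge1$ and $t_{k+1}\ge2t_k$. Representation $k\ge1$ may be chosen in any way on the basis of $\mathcal F_{t_{k-1}-1}$. It has operator $\mathcal E_k$, radius $\rho_k$, and at most $M_k$ basis points, where $M_k$ is deterministic. It is trained from time $t_{k-1}$ on, and it supplies the estimate
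$$Q_t=\text{the truncation of }\mathcal E_k\theta_t\text{ to }[-B,B],\qquad t_k\le t<t_{k+1}.$$
We write $k(t)$ for this $k$. Before $t_1$, the estimate is a fixed element of $\mathcal B$. At most two representations are stored at a time, and no transitions are stored. All targets and parameters stay in $[-B,B]$.

## 4. Results

### 4.1 Convergence Analysis

Each parameter in (2) is a weighted mean of past targets. We first study the corresponding mean without noise or interpolation.

For $n\ge2$ fix deterministic windows $W_n=\{\tau_n,\dots,n-1\}$ with $1\le\tau_n\le n/2$. Let $f_t=p(\cdot|Z_{t-1})$ be the conditional density of $X_t$. For any sequence $Q_t\in\mathcal B$, put
$$D_n=\frac1n\sum_{t\in W_n}f_t,\qquad F_n=\frac1{nD_n}\sum_{t\in W_n}f_t\,TQ_{t-1},\qquad\nu_n(dx,a)=\pi(a|x)D_n(x)\mu(dx),$$
with $F_n=0$ where $D_n=0$. We call $F_n$ the *averaged backup*.

A subsequence is *good* if along it $D_n\to D$ and $F_n\to F$ in $L^1$, with $D>0$ almost everywhere. Along a good subsequence $\nu_n$ converges in total variation to $\nu=\pi D\mu$. Since $\pi D>0$ a.e., uniformly bounded functions $u_n$ then satisfy
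$$\|u_n\|_1\to0\iff\int|u_n|\,d\nu_n\to0.\tag{3}$$

**Lemma 4.1.** *Under (A1)–(A3), w.p.1 the following holds for all sequences $Q_t\in\mathcal B$: every subsequence contains a good subsequence.*

*Proof.* Fix $\delta>0$. The space $L^1(\mu)$ is separable, and $z\mapsto\|p(\cdot|z)-g\|_1$ is measurable for each $g$. Hence there are a partition $E_1,E_2,\dots$ of $\mathcal Z$ and densities $p_1,p_2,\dots$ with $\|p(\cdot|z)-p_l\|_1\le\delta/2$ on $E_l$. Let $S_m=\bigcup_{l>m}E_l$, so that $S_m\downarrow\emptyset$.

For $Q\in\mathcal B$, compare $TQ-r$ with
$$\gamma\sum_{l\le m}\chi_{E_l}\int\max_bQ(y,b)\,p_l(y)\,\mu(dy).$$
The difference is at most $B\delta$ outside $S_m$ and at most $B$ on $S_m$, and $\|\chi_{S_m}\|_1\to0$. The displayed functions form a bounded finite-dimensional set. Since $\delta$ is arbitrary, $T\mathcal B$ is totally bounded in $L^1$. Its closed convex hull $\mathcal K$ is therefore compact.

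By (A2), w.p.1 some $S_m$ has upper visit frequency at most $\delta/4$. Let $l(t)$ be the index of the cell containing $Z_{t-1}$ if that index is at most $m$, and let $l(t)=1$ otherwise. Then
$$\limsup_n\frac1n\sum_{1\le t<n}\|f_t-p_{l(t)}\|_1\le\delta,\qquad l(t)\le m.\tag{4}$$
Fix a path on which such an approximation exists for each $\delta=1,\frac12,\frac13,\dots$ and on which (A3) holds.

By (4), for large $n$ the function $D_nF_n$ is within $2|\mathcal A|B\delta$ of the set
$$\Big\{\sum_{l\le m}c_lp_lU_l:\ 0\le c_l\le1,\ U_l\in\mathcal K\Big\}.$$
This set is compact, because multiplication by a fixed integrable function is $L^1$-continuous on $\mathcal B$. So $(D_nF_n)$ is relatively compact. Taking $U_l=1$ shows the same for $(D_n)$.

Pass to a subsequence along which both converge, with $D_n\to D$. Applying (A3) to $S=\{D=0\}$ gives $D>0$ a.e. The bounded quotients $F_n$ then converge in measure, and hence in $L^1$. ∎

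On the same paths, (4) implies that for uniformly bounded functions $u_t$,
$$\|u_t\|_1\to0\implies\frac1n\sum_{1\le t<n}\|f_tu_{t-1}\|_1\to0.\tag{5}$$
Indeed, $\|p_lu_t\|_1\to0$ for each of the finitely many $p_l$, and $\delta$ is arbitrary.

The operator $T$ need not contract in $L^1$, so we measure errors differently. Say that $U_n\in\mathcal B$ *has level $c$* if $\|(|U_n-Q^*|-c)_+\|_1\to0$.

**Lemma 4.2.** *On the paths of Lemma 4.1, if $(Q_n)$ has level $c\ge0$, then $(F_n)$ has level $\gamma c$.*

*Proof.* Let $e_t=\max_b|Q_t-Q^*|(\cdot,b)$ and $u_t=(|TQ_t-Q^*|-\gamma c)_+$. For every $z$,
$$u_t(z)\le\gamma\int(e_t(y)-c)_+\,p(y|z)\,\mu(dy)\to0,$$
because $(e_t-c)_+$ is bounded and tends to zero in measure. Thus $\|u_t\|_1\to0$. Convexity gives
$$D_n\,(|F_n-Q^*|-\gamma c)_+\le\frac1n\sum_{t\in W_n}f_tu_{t-1}.$$
By (5) and (3), $\|(|F_n-Q^*|-\gamma c)_+\|_1\to0$ along every good subsequence. Lemma 4.1 extends this to the whole sequence. ∎

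The recurrence conditions are easy to check in common situations. Recall that $P_\pi$ is *$\mu$-irreducible* if $\sum_{j\ge1}P_\pi^j(x,S)>0$ for all $x$ whenever $\mu(S)>0$.

**Proposition 4.3.** *Assume (A1).*

*(a) (A2) holds if $(X_t)$ is stationary. It holds for every exploration policy if the densities $p(\cdot|z)$ are uniformly integrable.*

*(b) Given (A2), condition (A3) holds if $p>0$. It also holds if $P_\pi$ is $\mu$-irreducible and $\epsilon=\inf_t\epsilon_t>0$.*

*Proof.* (a) Since $\mathcal A$ is finite, the projections $S'_j$ of $S_j$ to $\mathcal X$ decrease to $\emptyset$. In the stationary case, Birkhoff's theorem shows that the limiting frequency of $S_j'$ has mean $\Pr(X_0\in S_j')\to0$. These frequencies decrease in $j$, so they tend to zero w.p.1. In the second case, the martingale strong law bounds the upper frequency by $\sup_zP(S_j'|z)\to0$.

(b) Suppose $p>0$ and fix a rational $\delta>0$. The sets $S_j=\{z:\mu\{p(\cdot|z)<1/j\}>\delta/2\}$ decrease to $\emptyset$, so one of them has upper frequency below $1/4$. Outside it, $P(S|z)\ge\delta/(2j)$ for every $S$ with $\mu(S)\ge\delta$. This gives (A3).

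In the irreducible case let $\bar f_n=\frac1n\sum_{n/2\le t<n}f_t$, which is relatively compact by (4). For a fixed $S$, a shift of the index and two applications of the martingale strong law give
$$\int_S\bar f_n\,d\mu\ge\frac\epsilon n\sum_{n/2\le t<n}P_\pi(X_t,S)+o(1)=\epsilon\int\bar f_n\,P_\pi(\cdot,S)\,d\mu+o(1).$$
W.p.1 this holds for all $S$ in a countable generating algebra. By the monotone class theorem, every limit point $D$ satisfies $D\mu\ge\epsilon(D\mu)P_\pi$, and hence $D\mu\ge\epsilon^j(D\mu)P_\pi^j$ for all $j$. The measure $D\mu$ has mass $1/2$, so irreducibility gives $\int_SD\,d\mu>0$ whenever $\mu(S)>0$. By relative compactness, (A3) follows. ∎

For example, let $X_{t+1}=h(X_t,A_t)+\xi_t$ in $\mathbb R^q$, with $h$ bounded and measurable and $\xi_t$ independent standard Gaussian noise. If $\mu$ is a wider Gaussian, then $p$ is bounded and positive. So (A1)–(A3) hold for every exploration policy.

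### 4.2 The Main Theorem

**Theorem 4.4.** *Assume (A1)–(A3). W.p.1, for every sequence $Q_n\in\mathcal B$ the following are equivalent:*

*(i) $\|Q_n-Q^*\|_1\to0$;*

*(ii) $\int|Q_n-F_n|\,d\nu_n\to0$ along every good subsequence.*

*In particular, (i) holds if $\|Q_n-\mathcal G_nF_n\|_1\to0$, where the possibly random operators $\mathcal G_n$ have a common $L^1$ Lipschitz constant, of any size, and $\|\mathcal G_nU-U\|_1\to0$ for all $U\in\mathcal B$.*

*Proof.* By Lemma 4.1 and (3), statement (ii) is equivalent to $\|Q_n-F_n\|_1\to0$. Suppose it holds. If $(Q_n)$ has level $c$, then $(F_n)$ has level $\gamma c$ by Lemma 4.2, and so does $(Q_n)$. Starting from $c=2B$, we find that $(Q_n)$ has level $2B\gamma^j$ for every $j$. This is (i). Conversely, (i) and Lemma 4.2 with $c=0$ give $F_n\to Q^*$, and hence (ii).

For the last claim, let $L$ be the Lipschitz constant. Along a good subsequence,
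$$\|\mathcal G_nF_n-F\|_1\le L\|F_n-F\|_1+\|\mathcal G_nF-F\|_1\to0.\qquad∎$$

Thus it is enough that the fitting method solves a regression problem whose regression function and design converge. It does not have to preserve the contraction property of $T$.

### 4.3 Interpolative Q-learning

We first relate the samples to $F_n$. Let $Y_t'=R_t+\gamma\max_bQ_{t-1}(X_{t+1},b)$.

**Lemma 4.5.** *Assume (A1), and let $Q_t\in\mathcal B$ be $\mathcal F_t$-measurable. Let $\mathcal H_n$ be a list of $\mathcal F_{\tau_n-1}$-measurable functions on $\mathcal Z$, bounded by a common constant, of deterministic length $\exp(o(n\epsilon_n))$. Then w.p.1, uniformly over $h\in\mathcal H_n$,*
$$\frac1n\sum_{t\in W_n}C_th(Z_t)-\int h\,d\nu_n\to0,\qquad\frac1n\sum_{t\in W_n}C_th(Z_t)Y_t'-\int hF_n\,d\nu_n\to0.$$
*Also, $\frac1n\sum_{t<n}(C_t-1)\Delta_t\to0$ w.p.1 for any uniformly bounded $\mathcal F_t^-$-measurable variables $\Delta_t$.*

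*Proof.* For $t<n$ we have $E[C_t|\mathcal F_t^-]=1$ and $C_t\le1/\epsilon_n$, so $E[C_t^2|\mathcal F_t^-]\le1/\epsilon_n$. Write
$$C_th(Z_t)Y'_t=C_th(Z_t)\big(Y_t'-TQ_{t-1}(Z_t)\big)+C_th(Z_t)\,TQ_{t-1}(Z_t).$$
The first term is $\mathcal F_{t+1}^-$-measurable and has mean zero given $\mathcal F_t^-$. The second is $\mathcal F_t$-measurable, and its mean given $\mathcal F_{t-1}$ is
$$\sum_a\int h(x,a)\,TQ_{t-1}(x,a)\,\pi(a|x)f_t(x)\,\mu(dx).$$
These means sum over $W_n$ to $n\int hF_n\,d\nu_n$.

We are left with two martingales whose increments are $O(1/\epsilon_n)$ and whose conditional variances sum to $O(n/\epsilon_n)$. By Freedman's inequality, each exceeds $\delta n$ in absolute value with probability at most $2\exp(-c_\delta n\epsilon_n)$, for some $c_\delta>0$. A union bound over $\mathcal H_n$ and the Borel–Cantelli lemma prove the second limit. The other two limits involve one martingale each, with the same bounds. ∎

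**Theorem 4.6.** *Assume (A1)–(A3). Suppose that all representations are $K$-regular for some finite $K$, that $M_{k(n)}=o(n\epsilon_n)$, and that $\|\rho_k\|_1\to0$ w.p.1. Then the algorithm of Section 3 satisfies*
$$\|Q_n-Q^*\|_1\to0\qquad\text{w.p.1.}$$

*Proof.* For $n\ge t_1$ take $k=k(n)$ and $\tau_n=t_{k-1}$. We verify condition (ii) of Theorem 4.4.

*Step 1: the estimates change slowly.* Let $\Delta_t=2B$ if $t\le t_1$ or $t$ is one of the times $t_j$. Otherwise let $\Delta_t=K\|\theta_t-\theta_{t-1}\|$, for the representation in use. Then $\Delta_t$ is bounded and $\mathcal F_t^-$-measurable, and $\|Q_t-Q_{t-1}\|\le\Delta_t$.

By (2), $|\theta_{t+1,i}-\theta_{t,i}|\le2B\log(N_{t+1,i}/N_{t,i})$. Using $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality,
$$\sum_{t_k<t\le n}\Delta_t\le2BK\sum_i\log N_{n,i}\le2BK\Big(M_kK\sum_{t<n}C_t\Big)^{1/2}=o(n).$$
Here $\sum_{t<n}C_t\sim n$ by Lemma 4.5. Since the $t_j$ grow at least geometrically, adding the earlier periods gives $\sum_{t<n}\Delta_t=o(n)$. By Lemma 4.5 again,
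$$\sum_{t\in W_n}C_t|Y_t-Y_t'|\le\sum_{t<n}C_t\Delta_t=o(n).\tag{6}$$

*Step 2: the noise averages out.* Unrolling (2) gives
$$\sum_{t\in W_n}w_{t,i}(\theta_{n,i}-Y_t)=\theta_{\tau_n,i}-\theta_{n,i}.$$
The absolute values of the right-hand sides sum to at most $2BM_k=o(n)$. By (6) and $\sum_is_i\le K$, it follows that
$$\sum_i\Big|\frac1n\sum_{t\in W_n}w_{t,i}(\theta_{n,i}-Y'_t)\Big|\to0.$$
Apply Lemma 4.5 to the at most $2^{M_k}$ functions $\sum_i\pm s_i$, as in the $L^1$ theory of histograms (Devroye & Györfi, 1985). For each of the two limits in the lemma, this shows that the absolute deviations for $h=s_i$, summed over $i$, tend to zero. Since $|\theta_{n,i}|\le B$,
$$\eta_n:=\sum_i\Big|\int s_i\,(\theta_{n,i}-F_n)\,d\nu_n\Big|\to0.$$

*Step 3: interpolation recovers the averaged backup.* Fix a good subsequence and a function $g\in\mathcal B$ with Lipschitz constant $L$. Put
$$a_n=\sum_i\int s_i\,|g(z_i)-F_n|\,d\nu_n\le\int\big(L\rho_k+K|g-F_n|\big)\,d\nu_n.$$
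Then $\limsup a_n\le K\int|g-F|\,d\nu$. The triangle inequality gives
$$\sum_i|\theta_{n,i}-g(z_i)|\int s_i\,d\nu_n\le\eta_n+a_n.$$
Truncation does not increase the distance to $F_n(z)\in[-B,B]$. So the last inequality of (1), with $c=F_n(z)$, yields
$$\int|Q_n-F_n|\,d\nu_n\le K\sum_i\int s_i\,|\theta_{n,i}-F_n|\,d\nu_n\le K(\eta_n+2a_n).$$
The upper limit is at most $2K^2\int|g-F|\,d\nu$. This can be made arbitrarily small, because bounded Lipschitz functions are dense in $L^1(\nu)$ and can be truncated to lie in $\mathcal B$. ∎

The theorem applies under the assumptions that (Szepesvári, 2001) places on the transitions and the policy.

**Corollary 4.7.** *Suppose that the transitions have densities with respect to a $\sigma$-finite measure $\lambda$, that the learner follows $\pi>0$, and that $(X_t)$ is stationary and positive Harris with invariant law $\mu$. If the representations are $K$-regular, $M_k=o(t_k)$, and $\|\rho_k\|_1\to0$ w.p.1, then $\|Q_n-Q^*\|_1\to0$ w.p.1.*

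*Proof.* Since $\mu=\mu P_\pi$, it has a density $h$ with respect to $\lambda$. The set
$$\mathcal X_1=\{x:P_\pi^j(x,\{h>0\})=1\text{ for all }j\ge0\}$$
has $\mu$-measure one. It is closed under every action, because $\pi>0$, and transitions from it have densities with respect to $\mu$. Redefine $P(\cdot|x,a)=\mu$ for $x\notin\mathcal X_1$. This changes neither the law of the trajectory nor $Q^*$ on $\mathcal X_1\times\mathcal A$.

Now (A1) holds, and $P_\pi$ is $\mu$-irreducible by Harris recurrence. Proposition 4.3, with $\epsilon_t=1$, gives (A2) and (A3). ∎

The estimates also yield good policies.

**Corollary 4.8.** *In Theorem 4.6, let $\hat\pi_n$ be greedy with respect to $Q_n$. W.p.1, $Q^{\hat\pi_n}(z)\to Q^*(z)$ for every $z$. If the learner itself is $\epsilon_t$-greedy with $\epsilon_t\to0$, then also*
$$\frac1n\sum_{t<n}\big(V^*(X_t)-Q^*(Z_t)\big)\to0\qquad\text{w.p.1.}$$

*Proof.* With $e_n$ as in Lemma 4.2, a greedy action at $x$ loses at most $2e_n(x)$. Hence
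$$0\le Q^*(z)-Q^{\hat\pi_n}(z)\le2\sum_{j\ge1}\gamma^jE_z^{\hat\pi_n}[e_n(X_j)].$$
The law of $X_j$ is at most $|\mathcal A|^{j-1}$ times its law under uniform actions, which has a density with respect to $\mu$. Each term therefore tends to zero, and dominated convergence applies.

For the second claim, only $o(n)$ of the first $n$ actions are exploratory. Each of the others loses at most $2e_{t-1}(X_t)+2\Delta_t$. The averages of these terms vanish by the martingale strong law, (5) and Step 1. ∎

### 4.4 Least-Squares Fitting

Theorem 4.4 also covers global architectures. Let $\mathcal Q_n\subset\mathcal B$ be deterministic classes with two properties:

- every $U\in\mathcal B$ is the $L^1$ limit of a sequence $U_n\in\mathcal Q_n$;
- for each $\delta>0$, the class $\mathcal Q_n$ has a $\delta$-net in the supremum norm of size $\exp(o(n\epsilon_n))$.

On a bounded subset of $\mathbb R^q$, truncated polynomials or ReLU networks qualify if their size and coefficient bounds grow to infinity slowly enough.

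**Theorem 4.9.** *Assume (A1)–(A3). Let $Q_n\in\mathcal Q_n$ be $\mathcal F_n$-measurable and minimize $\frac1n\sum_{1\le t<n}C_t(Q(Z_t)-Y_t')^2$ over $\mathcal Q_n$, up to $o(1)$. Then $\|Q_n-Q^*\|_1\to0$ w.p.1.*

*Proof.* Take $\tau_n=1$. Apply Lemma 4.5 to the members of the nets and their squares, and let $\delta\to0$ along a sequence, using $\sum_{t<n}C_t\sim n$. Uniformly over $Q\in\mathcal Q_n$,
$$\frac1n\sum_{t\in W_n}C_t\big(Q(Z_t)^2-2Q(Z_t)Y_t'\big)=\int(Q^2-2QF_n)\,d\nu_n+o(1).$$
Along a good subsequence choose $U_n\in\mathcal Q_n$ converging to $F$. Then
$$\int(Q_n-F_n)^2d\nu_n\le\int(U_n-F_n)^2d\nu_n+o(1)\to0,$$
which gives condition (ii) of Theorem 4.4. ∎

### 4.5 Fixed Representations

Now let one representation be trained and used from time zero, with $Q_t=\mathcal E\theta_t$ and no truncation. Assumptions (A1)–(A3) and (1) are not needed here. Let the learner follow $\pi$, and let $(X_t)$ be positive Harris with invariant law $\mu$. Put $\nu(dx,a)=\pi(a|x)\mu(dx)$.

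Assume that each $s_i$ is bounded and that $m_i=\int s_i\,d\nu>0$. Define
$$P_i=\frac1{m_i}\int s_i(z)P(\cdot|z)\,\nu(dz),\qquad(HQ)_i=\frac1{m_i}\int s_i\,TQ\,d\nu.$$
Given $\Lambda\ge1$ and a symmetric reflexive neighbor relation $i\sim j$, introduce the norm
$$|u|_\Lambda=\|u\|+\frac{\Lambda-1}2\max_{i\sim j}|u_i-u_j|.$$
We assume that, for some $\omega\in[0,1]$,
$$\|\mathcal E\theta-\mathcal E\theta'\|\le|\theta-\theta'|_\Lambda,\qquad\sup_S|P_i(S)-P_j(S)|\le\omega\quad\text{for }i\sim j.\tag{7}$$

Every non-expansion satisfies the first inequality with $\Lambda=1$. The linear schemes of Section 2.2 satisfy it if $i\sim j$ whenever $\phi_i\phi_j\not\equiv0$. To see this, let $c$ and $h$ be the midpoint and half-width of the range of those $u_i$ with $\phi_i(z)\ne0$. Then
$$\Big|\sum_iu_i\phi_i(z)\Big|\le|c|+\Lambda h\le\|u\|+(\Lambda-1)h.$$

**Theorem 4.10.** *Assume (7) and let $\beta=\gamma(1+(\Lambda-1)\omega)$. If $\beta<1$, then $\mathcal EH$ has a unique fixed point $\hat Q$, and*
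$$\|Q_n-\hat Q\|\to0\ \text{ w.p.1},\qquad\|\hat Q-Q^*\|\le\frac{\|\mathcal EHQ^*-Q^*\|}{1-\beta}.$$
*For all $\gamma,\Lambda,\omega$ with $\beta\ge1$, there is an instance with linear interpolation that satisfies (7) and in which $\theta_n$ fails to converge w.p.1.*

*Proof.* For a bounded function $g$ on $\mathcal X$, (7) gives
$$\gamma\,\big|(P_ig)_i\big|_\Lambda\le\beta\|g\|.\tag{8}$$
So for $\beta<1$ the map $\mathcal EH$ is a $\beta$-contraction, which gives $\hat Q$ and the error bound.

We use two facts about positive Harris chains (Meyn & Tweedie, 2009, Chapters 13 and 17). Time averages of a bounded function converge w.p.1 to its $\mu$-mean. Also, the total variation norm $v_m(x)$ of $\frac1m\sum_{j=1}^mP_\pi^j(x,\cdot)-\mu$ tends to zero for every $x$.

The first fact extends to slowly changing functions by the diminishing adaptation argument (cf. Roberts & Rosenthal, 2007). If $h_t$ is $\mathcal F_t^-$-measurable, $\|h_t\|\le c$, and $\|h_{t+1}-h_t\|\to0$ w.p.1, then
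$$\frac1n\sum_{t<n}\big(h_t(X_t)-\mu h_t\big)\to0\qquad\text{w.p.1.}\tag{9}$$
Indeed, for fixed $j$ the time averages of $h_t(X_t)$ and $h_t(X_{t+j})$ differ by $o(1)$. So do those of $h_t(X_{t+j})$ and $P_\pi^jh_t(X_t)$, by the martingale strong law along residue classes modulo $j$. Averaging over $j\le m$ bounds the upper limit of the absolute value in (9) by $c\int v_m\,d\mu$, which tends to zero.

Put $\hat\theta=H\hat Q$ and $u_t=\theta_t-\hat\theta$, and let
$$L_t=1+\max_{j\le t}|u_j|_\Lambda,\qquad g_t=\max_bQ_t(\cdot,b)-\max_b\hat Q(\cdot,b).$$
Then $\|g_t\|\le|u_t|_\Lambda$. Since $N_{n,i}/n\to m_i$, we have $\|\theta_{t+1}-\theta_t\|=O(L_t/t)$. Hence $g_t/L_t$ is bounded by one and changes by $O(1/t)$ per step.

Let $\hat Y_t$ be the target formed from $\hat Q$. Unrolling (2) gives
$$N_{n,i}u_{n,i}=u_{0,i}+\sum_{t<n}s_i(Z_t)(\hat Y_t-\hat\theta_i)+\gamma\sum_{t<n}s_i(Z_t)g_t(X_{t+1}).$$
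The terms of the first sum have stationary mean zero, so that sum is $o(n)$. For the second, let $a_t=(s_i(Z_t)g_t(X_{t+1})-m_iP_ig_t)/L_t$. Apply the martingale strong law, and then (9) with
$$h_t(x)=\frac1{L_t}\sum_a\pi(a|x)s_i(x,a)\int g_t(y)P(dy|x,a).$$
This gives $\sum_{t<n}a_t=o(n)$. As $L_t$ is non-decreasing, summation by parts gives $\sum_{t<n}L_ta_t=o(nL_n)$. Thus $u_{n,i}=\frac\gamma n\sum_{t<n}P_ig_t+o(L_n)$, and by (8),
$$|u_n|_\Lambda\le\frac\beta n\sum_{t<n}|u_t|_\Lambda+o(L_n).$$
If $L_n$ were unbounded, then at its record times we would have $L_n-1\le\beta L_n+o(L_n)$, which is impossible. So $L_n$ is bounded and $\limsup|u_n|_\Lambda\le\beta\limsup|u_n|_\Lambda$. Hence $u_n\to0$.

Now let $\beta\ge1$, and choose $0<\eta\le(\Lambda-1)/2$ with $\gamma(1+2\eta\omega)=1$. Take one action and six states $x_1^\pm,x_2^\pm,y^\pm$:

- $x_1^\pm$ moves to $y^\pm$;
- $x_2^\pm$ moves to $y^\pm$ with probability $1-\omega$, and to $y^\mp$ otherwise;
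- $y^\pm$ moves to one of the four $x$-states, chosen uniformly.

The reward is $\pm1$ at $x_j^\pm$ and zero elsewhere. The basis points are the $x$-states, the kernels are their indicators, and $(\mathcal E\theta)(y^\pm)=(1+\eta)\theta_1^\pm-\eta\theta_2^\pm$. Then (7) holds with $x_1^\pm\sim x_2^\pm$.

By the strong law, any finite limit of $\theta_n$ solves $\theta=H\mathcal E\theta$. For a solution, $e=\frac12\big((\mathcal E\theta)(y^+)-(\mathcal E\theta)(y^-)\big)$ would satisfy $e=1+\gamma(1+2\eta\omega)e=1+e$. So there is no limit. ∎

For $\Lambda=1$ we recover the conclusion of Theorem 4.3 of (Szepesvári, 2001) for our learning rates. For $\omega=1$ we recover the condition $\gamma\Lambda<1$. If $P(\cdot|z)$ is uniformly continuous in total variation, then $\omega\to0$ as the supports of neighboring kernels shrink together. Piecewise polynomial interpolation of any fixed degree is then convergent on all sufficiently fine uniform grids, for any given $\gamma<1$.

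### 4.6 Why the Densities and the Correction Are Needed

**Proposition 4.11.** *For every $\gamma\in(0,1)$, Theorem 4.6 becomes false after either of the following changes:*

*(a) (A1) is dropped, even if there is one action and the chain is stationary and uniformly ergodic;*

*(b) $C_t$ is replaced by $1$, even if the states are independent and $\pi_t\ge1/4$.*

*Proof.* Let $\mathcal X=[0,1)$ with Lebesgue measure $\mu$. All rewards are zero, so $Q^*=0$. Let $\sigma_j(x)\in\{-1,1\}$ encode the $j$th binary digit of $x$. Put $t_k=16^k$ and $\kappa=300/(\gamma(1-\gamma))$, and call $[t_k,t_{k+1})$ period $k$. We number the representations from a large $k_0$.

For each action $a$ and each dyadic interval $I$ of length $2^{-k}$, representation $k$ has two parameters $\theta^\pm$. Their basis points lie in $I\times\{a\}$ and have $\sigma_{k+2}=\pm1$. Their kernels equal $2\pm\sigma_{k+2}$ on $I\times\{a\}$ and vanish elsewhere. On $I\times\{a\}$ let
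$$\mathcal E_k\theta=\theta^{\sigma_{k+2}}+\kappa\,\psi_k\,(\theta^+-\theta^-).$$
Here $\psi_k$ is a sign specified below, except that it vanishes at the basis points. These are almost surely never visited, and we ignore them. The representations are linear, interpolative and $(4+2\kappa)$-regular, with $M_k=O(2^k)$ and $\rho_k\to0$.

In both parts, the sums that define a parameter will differ from their stated approximations by a bounded number of martingales with bounded increments, plus $O(2^k)$. By Freedman's inequality and a union bound, we may choose $k_0$ so that, with probability at least $1/2$, all these differences are $O(7^k)$ throughout every period $k\ge k_0$. We work on this event. The weights $N_{n,i}$ in use have order $8^k$, so the errors written $o(1)$ below are uniformly $O((7/8)^k)$.

(a) Let $X_{t+1}=X_t$ with probability $1/2$, and let $X_{t+1}$ be uniform otherwise. With $X_0$ uniform, (A2) and (A3) hold. Take $\psi_k=\sigma_{k+3}$ and the initial estimate $B\sigma_{k_0+2}$. We claim that $Q_n=B\sigma_{k+3}$ throughout period $k$.

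Consider the parameters computed from the targets that this claim prescribes. Every bounded $h$ satisfies $h-\mu h=2(h-Ph)$, so the relevant sums differ from their means by martingales and bounded terms. The kernel-weighted mean target of $\theta^\pm$ is $\pm\gamma B/4$ in period $k-1$ and zero in period $k$. Period $k-1$ makes up at least $1/17$ of $W_n$. Hence
$$\theta^+-\theta^-\ge\gamma B/34-o(1),$$
so $\kappa(\theta^+-\theta^-)\ge2B$, and the truncated interpolant equals $B\psi_k$. The claim follows by induction on $n$.

(b) Let $p=1$, let the actions be $a=\pm1$, and in period $k$ use $\pi_t(a)=\frac12+\frac a4\sigma_{k+2}(X_t)$. Take $\psi_k(x,a)=a$ and the initial estimate $B$. The expected weight per step of $\theta^\pm$ is $2^{-k}$ in period $k-1$ and $2^{-k}(1\pm a/4)$ in period $k$.

The variables $(s_i(Z_t)-Es_i(Z_t))Y_t'$ are $\mathcal F_{t+1}$-measurable and have mean zero given $\mathcal F_{t-1}$. They form martingale differences along even and along odd times. Also, $Y_t-Y_t'=O(8^{-k})$ in periods $k-1$ and $k$, except at the switching times. So we may replace the weights by their expectations.

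Let $m$ be the average target in period $k-1$, let $y$ be the average target in $[t_k,n)$ (zero if $n=t_k$), and let $v=(n-t_k)/(t_k-t_{k-1})\in[0,16)$. With $\ell(x)=x/(1+x)$,
$$\theta_n^\pm=m+\ell\big((1\pm a/4)v\big)(y-m)+o(1).$$
Consequently $(\mathcal E_k\theta_n)(z)=m+c_n(z)(y-m)+o(1)$, where
$$c_n(z)\ge\kappa\big(\ell(5v/4)-\ell(3v/4)\big)\ge0.$$
For $1\le v<16$ this gives $c_n(z)\ge\kappa/35$.

Suppose $m\ge\gamma B/2$, as is the case for $k=k_0$. By induction, every target in period $k$ is at most $\frac{1+\gamma}2m$: as long as this holds, $Q_n\le m+o(1)$, and so $Y_n\le\gamma m+o(1)$. For $v\ge1$ it follows that
$$\mathcal E_k\theta_n\le B-\frac{\kappa\gamma(1-\gamma)B}{140}+o(1)\le-B.$$
Thus $Q_n=-B$ during the last $15/16$ of the period, and the period's average target is at most $-7\gamma B/8$. The same argument with signs reversed applies when $m\le-\gamma B/2$. So $Q_n$ returns to both $B$ and $-B$ infinitely often. ∎

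## 5. Conclusion

In MDPs with transition densities, interpolative Q-learning does not need a non-expansive approximator. With a growing representation it converges to the optimal action values for every discount factor, without continuity of the model and under history-dependent exploration. With a fixed representation, the admissible expansion is governed by how much the transition laws of neighboring basis points differ.

Several questions remain. We have given no rates, and it would be useful to know when higher-order interpolation improves them. Our treatment of changing policies requires known action probabilities, the recurrence conditions (A2) and (A3), and indefinite refinement. It does not cover every infinitely exploring policy, and it does not give a policy-independent limit for a fixed representation. Finally, all parameters of a representation start training together. We do not know under which conditions expansive schemes remain convergent when basis points are added one at a time.
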